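# Attitude Control of Aerobatic Helicopters with Little or No Feedback: The Cost of Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much feedback a helicopter needs to overcome uncertainty in its own parameters. The vehicle is the rotor-fuselage model of Raj, Banavar, Abhishek and Kothari, with bounded inputs and no external torque, starting from rest at a known attitude. There are two results.

1. An attitude path is to be followed within $\epsilon$, at a pace chosen by the controller. The inertia, rotor parameters and actuator gains are unknown constants in a compact set that includes an interval of overall actuator gains. The controller receives $b\le\log_2(1/\epsilon)$ bits in total. The least control effort is then $\epsilon^{-\kappa+O(1)}$, where $\kappa=\log_2\frac{\log_2(1/\epsilon)}{b+1}$. Thus robust tracking is possible with no measurement, but polynomial effort requires a number of bits of order $\log(1/\epsilon)$. The lower bound holds for all sensors, and one attitude sample attains it.
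2. If only the main rotor time constant is unknown, it may vary arbitrarily in time between positive bounds. For diagonal inertia, under explicit nondegeneracy conditions, one open-loop input reaches any given attitude within $\epsilon$ in time $O(\log(1/\epsilon))$. This order is optimal when the input limit is small and the rotor axis must move.

## I. Introduction

A helicopter rotor damps the rotation of the fuselage so strongly that the stick commands an angular rate. The ratio of rate to stick depends on quantities that are poorly known, notably the main rotor time constant $\tau_m$.

Raj, Banavar, Abhishek and Kothari [1] addressed this uncertainty with two geometric controllers. The first measures attitude, angular velocity and flap, and makes the tracking error arbitrarily small. The second relies on the natural damping and corrects only the attitude error, but no longer guarantees a prescribed accuracy. They also observe that flap is hard to measure and that vibration corrupts the gyros in severe maneuvers. This raises the question studied here: how much measurement does prescribed accuracy require, and what does it cost to use less?

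### A. Related Work

The helicopter literature assesses measurements by comparing designs with and without them [1]–[3]. Such comparisons give no bound over all controllers.

Steering a family of systems with one input is the subject of ensemble control. Li and Khaneja [4] used Lie brackets and polynomial approximation to compensate an unknown gain in the Bloch equations, and Section III builds on their idea. Beauchard, Coron and Rouchon [5] studied exact and approximate controllability of those equations. Agrachev, Baryshnikov and Sarychev [6] treated finite families of rigid bodies and proved a qualitative controllability theorem for continua of driftless systems. Composite pulses [7], [8] compensate a gain error efficiently, but only at the final time; along the way, the members of the family spread apart. For a single, known nonholonomic system, following a path within $\epsilon$ costs a power of $1/\epsilon$ [9].

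Information is measured here by counting open-loop inputs, as in the theory of invariance entropy [10].

### B. Contribution

Theorems 1 and 2 give matching bounds, up to a polynomial factor, on the effort needed to track with $b$ bits. The upper bound holds for every compact parameter set, and the lower bound assumes an uncertain actuator gain. To my knowledge this law is new even for the Bloch equations with $b=0$.

Theorem 3 treats the main uncertainty of [1]. It uses motions in which the cyclic pitch equals the flap angle, so that $\tau_m$ drops out of the equations, and it excites these motions with the tail rotor.

Section II describes the model. Section III constructs the tracking controller, and Section IV proves the lower bound. Section V treats a time-varying $\tau_m$.

## II. Helicopter Model

With no external torque, the model of [1] is

$$\dot R=R\hat\omega,\qquad J\dot\omega+\omega\times J\omega=M,\tag{1}$$

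$$\dot M=(k\hat e_3-A_\tau)M-K\omega+KA_\tau\theta .\tag{2}$$

Here $R\in SO(3)$ is the attitude, $\omega$ the body angular velocity, $M$ the rotor moment, and $\hat vw=v\times w$. The inertia $J$ is symmetric positive definite and $k$ is the flap cross coupling. The matrices $K=\operatorname{diag}(K_\beta,K_\beta,K_t)$ and $A_\tau=\operatorname{diag}(\tau_m^{-1},\tau_m^{-1},\tau_t^{-1})$ have positive diagonals.

We allow for positive actuator gains by writing $\theta=\operatorname{diag}(\lambda_m,\lambda_m,\lambda_t)u$. The command $u$ is measurable, with $|u|\le\bar u$ for a fixed $\bar u>0$. In terms of $z=(\omega,M)$,

$$\dot z=Fz+N(z,z)+Bu,\tag{3}$$

where $N$ is symmetric and bilinear. The initial state is $R(0)=I$, $z(0)=0$. The steady-state gain $G$ consists of the $\omega$-rows of $-F^{-1}B$.

**Definition 1.** Consider a compact family $\mathcal P$ of models, each consisting of (1) and a rotor equation linear in $(\omega,M,u)$ with constant coefficients. The family is *admissible* if every $F$ is Hurwitz and

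$$Ge_i=a\,e^{\phi(a)\hat e_3}e_i,\qquad i=1,2,$$

where $a\in[a_-,a_+]\subset(0,\infty)$ depends on the model, $a_-<a_+$, and $\phi$ is a known real-analytic function on $[a_-,a_+]$.

Every compact set of parameters $(J,K,k,\tau_m,\tau_t,\lambda_m,\lambda_t)$ in (1)–(2) is admissible, with $a=\lambda_m/\tau_m$ and $\phi=0$. Indeed, along $\dot z=Fz$ the function $\frac12\omega\cdot J\omega+\frac12M\cdot K^{-1}M+\delta\,\omega\cdot M$ has derivative

$$-M\cdot K^{-1}A_\tau M+\delta\big(M\cdot J^{-1}M+\omega\cdot(k\hat e_3-A_\tau)M-\omega\cdot K\omega\big).$$

It is therefore a strict Lyapunov function for small $\delta>0$. The same function works when $\tau_m$ varies measurably between positive bounds. In both settings the transition matrix $\Phi(t,t')$ of $F$ decays exponentially, uniformly over the uncertainty.

Matrices carry the operator norm, and $\|\cdot\|_p$ is the $L^p$ norm in time. Positive constants $c,C$ may depend on the family, the reference and $\bar u$, but not on $\epsilon$ or $b$. Throughout, $\epsilon$ is sufficiently small.

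Let $\zeta$ denote the response of the linearized system. Then (3) reads

$$z=\zeta+Q(z,z),\qquad Q(z,z')(t)=\int_0^t\Phi(t,t')N(z,z')(t')\,dt'.\tag{4}$$

**Lemma 1.** There is $r>0$ such that, on any interval starting at $0$ and for real or complex $\zeta,\zeta'$ of supremum norm at most $r$, the solutions of (4) satisfy

$$\|z\|_p\le2\|\zeta\|_p,\qquad\|z-z'\|_p\le2\|\zeta-\zeta'\|_p,\qquad p=1,\infty.$$

The solution depends holomorphically on $\zeta$. For real solutions, $\|R(t)-R'(t)\|\le\|\omega-\omega'\|_1$.

*Proof.* Exponential decay gives $\|Q(z,z')\|_p\le C_0\|z\|_\infty\|z'\|_p$. Take $r=1/(8C_0)$. The right side of (4) preserves the ball $\|z\|_\infty\le2r$ and has Lipschitz constant $1/2$ there in both norms. This proves the first two assertions. The last follows from $\frac d{dt}(R'R^T)=R'(\hat\omega'-\hat\omega)R^T$. ∎

**Remark 1.** As in [1], we regard $\theta$ as the input. Physically it contains a small term $\Omega^{-1}(\omega_2,-\omega_1,0)$, where $\Omega$ is the rotor speed. If this term is left uncompensated, the cyclic gain is $ae^{i\phi}=\lambda_m/(\tau_m+i/\Omega)$. The family is then still admissible, provided $F$ is Hurwitz and both $\Omega$ and one of $\tau_m,\lambda_m$ are known. This is why Definition 1 includes $\phi$.

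## III. Robust Tracking with Finitely Many Bits

Fix an admissible family and a nonconstant Lipschitz path $R_d:[0,1]\to SO(3)$ with $R_d(0)=I$.

**Definition 2.** A *plan* consists of an input $u$ on an interval $[0,T]$ and a continuous nondecreasing clock $s$ mapping $[0,T]$ onto $[0,1]$. Its *effort* is $\|u\|_1$. It *serves* a model if

$$\|R(t)-R_d(s(t))\|\le\epsilon\qquad\text{for all }t\in[0,T].$$

Let $E(\epsilon,b)$ be the infimum of the numbers $E$ for which some $2^b$ plans, each of effort at most $E$, together serve all of $\mathcal P$.

A deterministic controller that receives $b$ bits in total, at times of its own choosing, produces at most $2^b$ plans. Hence $E(\epsilon,b)$ bounds its worst-case effort from below, whatever the sensors measure. Put

$$L=\log_2\frac1\epsilon,\qquad\kappa=\log_2\frac L{b+1}.$$

We use two classical facts about polynomials.

- *Remez inequality* [11]. A polynomial of degree at most $n\ge1$ that is bounded by $1$ on a subset of $[0,1]$ of measure $\mu$ is bounded by $(4/\mu)^n$ on $[0,1]$. Consequently the norms of its coefficients sum to at most $(C_R/\mu)^n$, with $C_R\ge1$ absolute. This also holds for matrix coefficients.
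- *Bernstein's theorem* [12]. Let $f$ be holomorphic and bounded by $1$ inside an ellipse whose foci are the ends of an interval and whose semiaxes sum to $\rho>1$ times its half-length. Some polynomial of degree at most $n$ approximates $f$ on the interval within $2\rho^{-n}/(\rho-1)$.

Rescale $u$ so that $a_+\le1$. Set $g_1=Ge_1$, $g_2=Ge_2$ and $g_3=a^2e_3$. Then

$$g_1\times g_2=g_3,\qquad g_2\times g_3=a^2g_1,\qquad g_3\times g_1=a^2g_2.\tag{5}$$

A *word* is a finite sequence of letters $e^{t_j\hat g_{i_j}}$, where $i_j\in\{1,2\}$ and $t_j\in\mathbb R$ do not depend on the model. Its *length* is $\sum|t_j|$ and its *value* is the product of its letters. Reversing the order and the signs inverts the value exactly.

To *play* a word at speed $v$, apply $u=v\operatorname{sign}(t_j)e_{i_j}$ for time $|t_j|/v$, for each $j$ in turn. The *path* of the word is the solution of $\dot S=S\widehat{Gu}$, $S(0)=I$.

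**Lemma 2.** If a word of length $\ell$ is played at a sufficiently small speed $v$, then $\|R-S\|\le Cv(1+\ell)$ throughout.

*Proof.* Lemma 1 gives $|z|\le Cv$. Multiplying (3) by $F^{-1}$ gives $\omega=Gu+\dot\xi+O(v^2)$, where $\xi$ is the $\omega$-part of $F^{-1}z$. Hence

$$\tfrac d{dt}(RS^T)=\tfrac d{dt}(R\hat\xi S^T)+O(v^2).$$

Integrate over a time of at most $\ell/v$. ∎

Call $a^{2j}g_i$ a *monomial*. Give $g_1,g_2$ depth $0$. A monomial has depth at most $d+1$ if it has depth at most $d$ or is the cross product of two such monomials. By (5), all monomials with $j\le1$ have depth at most $3$, and each further level doubles the available range of $j$. Thus

$$j\le2^d\quad\Longrightarrow\quad a^{2j}g_i\text{ has depth at most }d+3.\tag{6}$$

**Lemma 3.** For each integer $q\ge2$ there is $C_q\geq 1$ with the following property. Suppose $1/\sigma$ is a positive integer and $C_q^{d+1}\sigma\le1$. For every monomial $f$ of depth at most $d$ and every $|t|\le\sigma$, there is a word $W(f,t)$ such that, for all models:

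1. its length is at most $(C_q/\sigma)^d$;
2. its value is within $C_q^d\sigma^q$ of $e^{t\hat f}$;
3. its path stays within $C_q(d+1)\sigma$ of $I$.

*Proof.* See Appendix A. ∎

The accuracy order $q$ does not affect the power of $\sigma$ in the length. This is what makes the next bound sharp.

**Theorem 1.** For every admissible family and all integers $0\le b\le L$,

$$E(\epsilon,b)\le\epsilon^{-\kappa-C}.$$

The bound is achieved, in time at most $\epsilon^{-2\kappa-C}$, by a causal controller that uses only the cyclic inputs and one attitude sample quantized to $b$ bits. For $b=0$ it uses no measurement.

*Proof.* All words are played at one speed $v\le\epsilon^2$, fixed at the end.

*Measurement.* With the clock at $0$, play $e^{\epsilon\hat g_1/2}$, sample the attitude, and play the inverse letter. By Lemma 2 the sampled rotation angle is $a\epsilon/2+O(\epsilon^2)$, which determines $a^2$ within $O(\epsilon)$. Divide $[a_-^2,a_+^2]$ into $2^b$ equal cells and transmit the one nearest to this estimate. Since $\epsilon\le2^{-b}$, this locates $a^2$ in a known subinterval of length comparable to $2^{-b}$.

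*Approximation.* We have

$$e_1=\frac{\cos\phi}a\,g_1-\frac{\sin\phi}a\,g_2,\qquad e_2=\frac{\sin\phi}a\,g_1+\frac{\cos\phi}a\,g_2,\qquad e_3=\frac{g_3}{a^2}.$$

The coefficients are holomorphic functions of $a^2$ on a fixed neighborhood of $[a_-^2,a_+^2]$. On the known subinterval, Bernstein's theorem applies with $\log\rho\ge c(b+1)$. It gives approximations within $\epsilon^2$ by polynomials of degree at most $n$, where $1\le n\le CL/(b+1)$. By the Remez inequality, their coefficients have absolute sum at most $C(C2^b)^n\le\epsilon^{-C}$.

Every $w$ in a fixed bounded subset of $\mathbb R^3$ can therefore be written as

$$w=\sum_jc_jf_j+O(\epsilon^2),\qquad\sum_j|c_j|\le\epsilon^{-m_0},\tag{7}$$

where $m_0$ is a fixed positive integer and the $c_j$ depend only on $w$ and the cell. There are at most $3(n+1)$ monomials $f_j$. By (6), their depth is at most $d=3+\lceil\log_2n\rceil\le\kappa+C$.

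*Tracking.* Choose

$$1/h=\lceil\epsilon^{-2m_0-2}\rceil,\qquad1/\sigma=\lceil L/\epsilon\rceil,\qquad q=2m_0+5.$$

Since $d=O(\log L)$, we have $C_q^d=L^{O(1)}$, and Lemma 3 applies.

Write $R_d((i+1)h)=R_d(ih)e^{h\hat w_i}$ with $|w_i|\le C$. For each $i$, expand $w_i$ by (7) and play $\prod_jW(f_j,hc_j)$ while the clock advances by $h$. Note that $h|c_j|\le\sigma$. The value of this block differs from $e^{h\hat w_i}$ by at most

$$C\big(h\epsilon^2+h^2\epsilon^{-2m_0}+nC_q^d\sigma^q\big)\le Ch\epsilon^2.$$

Errors in products of rotations at most add, so the error at every block end is $O(\epsilon^2)$. Within a block the path moves by $O(\epsilon^2+d\sigma)=o(\epsilon)$.

The total length is at most

$$\bar\ell=1+3(n+1)h^{-1}(C_q/\sigma)^d\le\epsilon^{-\kappa-C},$$

because $(CL)^d=2^{O(\log^2L)}\le1/\epsilon$. Take $v=\epsilon^2/\bar\ell$. By Lemma 2 the helicopter stays within $O(\epsilon^2)$ of the path, so the plan serves it. The effort is at most $\bar\ell$ and the duration at most $\bar\ell^2/\epsilon^2$. ∎

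**Remark 2.** The proof never uses the dimension of $z$. Unknown linear servo, lead-lag or higher-order flap dynamics may be included, as long as the family is compact and $F$ and $G$ satisfy Definition 1.

## IV. Optimality of the Tracking Controller

**Theorem 2.** Suppose the admissible family contains the models obtained from one model by multiplying its input by $\lambda$, for all $\lambda\in[\lambda_0,1]$, where $0<\lambda_0<1$. Then, for all integers $0\le b\le L$,

$$E(\epsilon,b)\ge\epsilon^{-\kappa+C}.$$

The attitude is a power series in $\lambda$ that equals $I$ at $\lambda=0$. To move while remaining almost independent of $\lambda$ on a set of gains, it must acquire terms of degree of order $L/(b+1)$. The proof shows that each doubling of the degree costs a factor of about $1/\epsilon$. It uses dyadic subdivision, as in rough path theory [13].

*Proof.* Put $\mu=(1-\lambda_0)2^{-b}$ and $\Gamma=3C_R/\mu$. Let $j_*$ be the largest integer such that

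$$\Gamma^{2^{j_*+2}}\le\epsilon^{-1/3}.$$

Then $j_*=\kappa+O(1)$ and $j_*\le\log_2L$.

Given $2^b$ plans that serve the family, one of them serves a closed set $\mathcal S\subset[\lambda_0,1]$ of gains with measure at least $\mu$. Let $E$ be its effort and $\zeta$ its linear response at $\lambda=1$.

Since $\|\zeta\|_1+\|\zeta\|_\infty\le CE$ and $R_d$ is nonconstant, Lemma 1 gives $E\ge c$. This settles the case $j_*<1$. Assume from now on that $j_*\ge1$, so that $\mu\ge\epsilon^{1/24}$.

*Step 1: the rates are small.* Choose $\lambda_1,\lambda_2\in\mathcal S$ at distance at least $\mu$. Let $[0,T']\subset[0,T]$ be maximal with $|\zeta|\le r$.

On this interval the states and the input are bounded. Hence $R_{\lambda_1}-R_{\lambda_2}$, extended by zero to $t<0$, is $C^2$ with a bounded third derivative. Its norm is at most $2\epsilon$. Backward differences with step $\epsilon^{1/3}$ show that its first two derivatives are $O(\epsilon^{1/3})$.

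By (1), $z$ is a polynomial function of $(R,\dot R,\ddot R)$, so $z_{\lambda_1}-z_{\lambda_2}=O(\epsilon^{1/3})$. Equation (4) gives

$$(\lambda_1-\lambda_2)\zeta=z_{\lambda_1}-z_{\lambda_2}-Q(z_{\lambda_1}+z_{\lambda_2},\,z_{\lambda_1}-z_{\lambda_2}).$$

Therefore $|\zeta|\le C\epsilon^{7/24}\le r\epsilon^{1/4}$ on $[0,T']$, and so $T'=T$.

By Lemma 1, $z_\lambda$ extends holomorphically to $|\lambda|<\epsilon^{-1/4}$, with $\|z_\lambda\|_1\le C|\lambda|E$. Cauchy's estimate yields

$$\omega_\lambda=\sum_{n\ge1}\lambda^n\omega^{(n)},\qquad\|\omega^{(n)}\|_1\le CE\epsilon^{(n-1)/4}.$$

Define the *size* of a time interval as the integral over it of $\sum_n\epsilon^{-(n-1)/5}|\omega^{(n)}|$. The size of $[0,T]$ is at most $CE$.

*Step 2: three inequalities.* For an interval $[t_1,t_2]$, write

$$R_\lambda(t_1)^{-1}R_\lambda(t_2)-I=D(\lambda)=\sum_{n\ge1}D_n\lambda^n.$$

For $j\ge-1$, let $y_j(\ell)$ be the supremum of $\sum_{n>2^j}\|D_n\|$ over intervals of size at most $\ell$. Write $y=y_{-1}$ for the full sum.

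First, apply Gronwall's inequality to $\dot D=(I+D)\hat\omega_\lambda$ in the submultiplicative norm $\sum\epsilon^{-n/5}\|D_n\|$. On an interval of size at most $\epsilon$, this norm of $D$ is at most $2\epsilon^{4/5}$. Hence

$$y(\epsilon)\le2\epsilon,\qquad y_j(\epsilon)\le2\epsilon^{1+2^j/5}\quad(j\ge0).\tag{8}$$

Second, halving an interval by size gives $D=D'+D''+D'D''$. A product of degree greater than $2^j$ has a factor of degree greater than $2^{j-1}$. Hence

$$y_j(2\ell)\le2y_j(\ell)+2y(\ell)\,y_{j-1}(\ell)\quad(j\ge0).\tag{9}$$

Third, for $\lambda\in\mathcal S$, the matrix $D(\lambda)$ is within $2\epsilon$ of $D_*=R_d(s(t_1))^TR_d(s(t_2))-I$, which does not depend on $\lambda$. The Remez inequality applied to $\sum_{n\le2^j}D_n\lambda^n-D_*$ gives $y\le\Gamma^{2^j}(\epsilon+y_j)$. In particular, for $j\geq 0$,

$$y_j(\ell)\le\epsilon\quad\Longrightarrow\quad y(\ell)\le\eta_j:=2\Gamma^{2^j}\epsilon.\tag{10}$$

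Note that $\epsilon\le\eta_j\le\epsilon^{1/2}$ for $j\le j_*+2$.

*Step 3: induction on the size.* Define $\gamma_0=\epsilon^{-3}$ and $\gamma_j=L^2\eta_{j+1}\gamma_{j-1}$. Then

$$\gamma_j\ge\epsilon^{j-3},\qquad\gamma_{j_*}\le\epsilon^{j_*-3}(2L^2)^{j_*}\Gamma^{2^{j_*+2}}\le\epsilon^{j_*-4}.\tag{11}$$

Call $\ell=2^i\epsilon$, $i\ge0$, *short* if $2\gamma_{j_*}\ell\le\epsilon$. For short $\ell$ we have $i\le j_*L$, so $\beta_i:=(1+L^{-2})^i\le2$. We claim that every short $\ell$ satisfies

$$y_j(\ell)\le\beta_i\gamma_j\ell,\qquad0\le j\le j_*.\tag{12}$$

By (10), this implies $y(\ell)\le\eta_{j_*}\le\epsilon^{1/2}$.

For $i=0$, the claim follows from (8), (11) and $2^j/5\ge j-2$. To pass from $\ell$ to $2\ell$, by (9) it suffices to prove

$$y(\ell)\,y_{j-1}(\ell)\le L^{-2}\beta_i\gamma_j\ell.\tag{13}$$

There are two cases.

- Suppose $j=j_*$ or $2\gamma_{j+1}\ell\le\epsilon$. Then $j\ge1$, since $\gamma_1\ell\ge\epsilon^{-1}$. By (10) and (12), $y(\ell)\le\eta_{j+1}$. Multiplying this by (12) for $j-1$ gives (13).
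- Otherwise $\gamma_j\ell=\gamma_{j+1}\ell/(L^2\eta_{j+2})>\epsilon^{1/2}/(2L^2)$, while $y\,y_{j-1}\le y^2\le\epsilon$. Again (13) holds.

This proves the claim.

Finally, let $\ell$ be the smallest number $2^i\epsilon$, $i\geq0$, that is at least the size of $[0,T]$. Since $R_d$ is nonconstant, $y(\ell)\ge c$. So $\ell$ is not short, and $i\ge1$ by (8). Therefore

$$CE\ge\frac\ell2>\frac\epsilon{4\gamma_{j_*}}\ge\frac14\,\epsilon^{5-j_*}.$$

As $j_*=\kappa+O(1)$, the theorem follows. ∎

**Remark 3.** Under the assumption of Theorem 2,

$$E(\epsilon,0)=\epsilon^{-\log_2\log_2(1/\epsilon)+O(1)}.$$

The effort is polynomial in $1/\epsilon$ exactly when $b$ is at least a constant multiple of $\log(1/\epsilon)$. The same threshold holds for the duration, by Theorem 1 and $T\ge E/\bar u$. For a given number of bits, gyros and flap sensors can improve the exponent of the effort by at most a constant over one attitude sample.

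**Remark 4.** Both proofs apply to the Bloch ensemble $\dot R=\lambda R\hat u$. There Lemma 2 is unnecessary, and Step 1 reduces to $\omega_\lambda=\lambda u$.

## V. Open-Loop Maneuvers for a Varying Rotor Time Constant

Now let $\theta=u$, and let all parameters be known except $\tau_m$. It is an arbitrary measurable function of time with values in $[\tau_-,\tau_+]$, where $0<\tau_-<\tau_+$. Assume $J=\operatorname{diag}(J_1,J_2,J_3)$.

A subscript $h$ denotes projection onto the span of $e_1,e_2$. The roll and pitch state $x=(\omega_h,M_h)$ obeys

$$\begin{aligned}J\dot\omega_h&=M_h-\omega_3\hat e_3(J-J_3I)\omega_h,\\ \dot M_h&=k\hat e_3M_h-K_\beta\omega_h+K_\beta\alpha/\tau_m,\end{aligned}\qquad\alpha=u_h-M_h/K_\beta.\tag{14}$$

The vector $\alpha$ is cyclic pitch minus flap. When $\alpha=0$, the time constant disappears, and (14) is an undamped linear oscillator modulated by the yaw rate. For $\omega_3=0$, its frequencies $0<\nu_1\le\nu_2$ solve

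$$(\nu^2-K_\beta/J_1)(\nu^2-K_\beta/J_2)=k^2\nu^2.$$

We assume

$$J_1\ne J_2,\qquad k\ne0,\qquad\nu_2\ne2\nu_1.\tag{15}$$

The vehicle of [1] satisfies these conditions, with $\nu_2/\nu_1\approx2.3$. Write $Z(\psi)=e^{\psi\hat e_3}$ and $\psi(t)=\int_0^t\omega_3$.

**Lemma 4.** Assume (15). For every $\delta>0$ there are a smooth function $\omega_3$ on $\mathbb R$ with $\|\omega_3\|_{C^2}\le\delta$ and a solution $x$ of (14) with $\alpha=0$, such that $x$ decays exponentially as $t\to\pm\infty$ and

$$w_*:=\int_{\mathbb R}Z(\psi)\omega_h\,dt\ne0.$$

*Proof.* See Appendix B. ∎

For $R_f\in SO(3)$, let $T(\epsilon)$ be the infimum of the times $T$ for which a single input, vanishing after $T$, gives $\|R(t)-R_f\|\le\epsilon$ for all $t\ge T$ and every $\tau_m(\cdot)$.

**Theorem 3.** In the setting of this section, assume (15). For every $R_f$ and every $\bar u>0$,

$$T(\epsilon)\le C\log(1/\epsilon).$$

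If $R_fe_3\ne e_3$ and $\bar u$ is below a positive constant depending on the model, then also $T(\epsilon)\ge c\log(1/\epsilon)$.

*Proof. Upper bound.* Any smooth solution of (14) with $\alpha=0$ extends to a solution of the full model, for every $\tau_m(\cdot)$, by setting

$$u_h=\frac{M_h}{K_\beta},\qquad M_3=J_3\dot\omega_3+(J_2-J_1)\omega_1\omega_2,\qquad u_3=\frac{\tau_t\dot M_3+M_3}{K_t}+\tau_t\omega_3.$$

Take the solution of Lemma 4 and multiply $x$ by a small $\sigma>0$. For small fixed $\delta$ and $\sigma$, the input satisfies $|u|\le\bar u$ and its linear response is at most $r/2$.

Writing $R=\tilde RZ(\psi)$, the body angular velocity of $\tilde R$ is $\sigma Z(\psi)\omega_h$. Its total rotation over $\mathbb R$ is therefore

$$R_*=I+\sigma\hat w_*+O(\sigma^2).$$

Since $w_*$ is nonzero and horizontal, $R_*$ tilts $e_3$ through an angle $\vartheta\in(0,\pi/2)$.

Keep this motion on $[-T_1,T_1]$. Over one further unit of time at each end, cut $\omega_3$ off smoothly and continue $x$ by (14) with $\alpha=0$. The resulting segment begins and ends with $z=O(e^{-cT_1})$. Up to known yaw rotations on both sides, it produces $R_*+O(e^{-cT_1})$. Any yaw rotation can be produced exactly, with $x=0$, in bounded time and with an equally small input.

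Two tilts through $\vartheta$ in freely chosen directions reach every point of a spherical cap of radius $2\vartheta$. Hence, for a fixed $n$, every $R_f$ has the form

$$R_f=Z(\psi_0)R_*Z(\psi_1)\cdots R_*Z(\psi_n).$$

Concatenate the corresponding segments and then remain at rest. For every $\tau_m(\cdot)$, this nominal trajectory solves the model except for $2n$ jumps in $z$, each of size $O(e^{-cT_1})$. The jumps change $\zeta$ in (4) by $O(e^{-cT_1})$ in both $L^1$ and $L^\infty$. By Lemma 1, the true attitude stays within $Ce^{-cT_1}$ of the nominal one for all time. Take $T_1=C\log(1/\epsilon)$.

*Lower bound.* Let $u$ succeed in time $T$. Let $(R,z)$ be its response when $1/\tau_m$ is the midpoint of its range, and put $\mathcal A=\|\alpha\|_1<\infty$. Choose a coordinate vector $e$ with $\int|e\cdot R\alpha|\ge\mathcal A/3$.

For a small $\eta>0$, let $(R',z')$ be the response when $1/\tau_m$ is increased by $h(t)=\eta\operatorname{sign}(e\cdot R\alpha)$. The trajectory $z$ solves this second model with the extra forcing $-(0,K_\beta h\alpha)$. So for small $\bar u$, Lemma 1 shows that $\tilde z=z'-z$ satisfies $\|\tilde z\|_1\le C\eta\mathcal A$.

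With $F$ the matrix of the midpoint model,

$$\dot{\tilde z}=F\tilde z+(0,K_\beta h\alpha)+O\big((\bar u+\eta)|\tilde z|\big).$$

Multiplying by $F^{-1}$ gives $\tilde\omega=h\alpha+\dot\xi+O((\bar u+\eta)|\tilde z|)$, where $|\xi|\le C|\tilde z|$ and $\xi$ vanishes at $0$ and $\infty$. Integration by parts gives $\int R\dot\xi=O(\bar u\|\tilde z\|_1)$.

Now integrate $\frac d{dt}(R'R^T)=R'R^T\widehat{R\tilde\omega}$ over $[0,\infty)$. Both final attitudes are within $\epsilon$ of $R_f$, so

$$2\epsilon\ge\Big|\int R\tilde\omega\Big|-\|\tilde z\|_1^2\ge\eta\mathcal A\Big(\tfrac13-C\bar u-C\eta-C\eta\mathcal A\Big).$$

Take $\eta=c/(1+\mathcal A)$ with $c$ small. For small $\bar u$ it follows that $\mathcal A\le C\epsilon$.

Gronwall's inequality in (14) then gives $|x(t)|\le C\epsilon e^{Ct}$. Consequently

$$|R_fe_3-e_3|\le\epsilon+\int_0^T|\omega_h|\,dt\le C\epsilon e^{CT},$$

which proves the bound. ∎

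**Remark 5.** The open-loop inputs of Theorems 1 and 3 do not amplify small perturbations. By Lemma 1, a small initial state $z(0)$ and a small external torque $\Delta_f$ add at most $C(|z(0)|+\|\Delta_f\|_1)$ to the attitude error, with $C$ independent of $\epsilon$. No rejection of a persistent torque is claimed.

## VI. Conclusion

For the rotor-fuselage model, starting from rest and with the pace left free, constant parametric uncertainty can be overcome without feedback. When the actuator gain is uncertain, the least effort with $b$ bits is $\epsilon^{-\kappa+O(1)}$, whichever sensors supply them. When only the main rotor time constant is uncertain, the inertia is diagonal and (15) holds, any attitude can be reached in logarithmic time without feedback, even if the time constant varies.

These results are asymptotic, and the inputs have not been simulated or flown. For small $b$ the tracking inputs are far too long for flight, and Theorem 2 shows that superpolynomial duration is unavoidable. Two questions remain open: the exact exponent of the minimum duration, which lies between $\kappa-C$ and $2\kappa+C$, and the least tracking effort when the actuator gains are known.

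## Appendix A: Proof of Lemma 3

We first need a high-order commutator formula. Formulas with real exponents are given in [14]. Here the exponents must be integers, so that the same subword is reused and its errors cancel. The following fact is standard in Malcev's theory of nilpotent groups.

For each $q\ge2$ there are a positive integer $m$ and a product $\Pi$ of two symbols and their inverses such that, for small $X,Y$,

$$\log\Pi(e^X,e^Y)=m[X,Y]+O\big((\|X\|+\|Y\|)^{q+1}\big).\tag{16}$$

For $q=2$, take the group commutator. For the inductive step, the Baker–Campbell–Hausdorff formula shows that the term of degree $q+1$ is a rational combination of iterated brackets. Replace $\Pi$ by a power that clears the denominators. Each iterated bracket is the leading term of the corresponding iterated group commutator, so multiplying by integer powers of these commutators removes the term. This proves (16).

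Now use induction on $d$. For depth $0$, take a single letter. If $f=f'\times f''$ with both factors of depth at most $d-1$, put

$$U=W(f',t/m),\qquad V=W(f'',\sigma),\qquad W(f,t)=\Pi(U,V)^{1/\sigma}.$$

Let $\varepsilon_{d-1}\le\sigma$ bound the errors in the values of $U$ and $V$. Their logarithms are $(t/m)\hat f'+O(\varepsilon_{d-1})$ and $\sigma\hat f''+O(\varepsilon_{d-1})$. All monomials have norm at most $1$, so (16) gives

$$\Pi(U,V)=e^{t\sigma\hat f}+O(\sigma\varepsilon_{d-1}+\sigma^{q+1}).$$

Taking the power $1/\sigma$ gives $\varepsilon_d\le C(\varepsilon_{d-1}+\sigma^q)$, with $C$ depending only on $q$. The length grows by a factor of at most $C/\sigma$.

After each complete subword, the partial product is within $C\sigma$ of $I$. The path of an inverted subword is the reversed original path multiplied by the inverse value. So the bound on the excursion grows by at most $C\sigma$ at each level. The three assertions follow for $C_q$ large. ∎

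## Appendix B: Proof of Lemma 4

Write (14) with $\alpha=0$ as $\dot x=(F_0+\omega_3H)x$. The matrix $F_0$ has the four distinct eigenvalues $\pm i\nu_1,\pm i\nu_2$.

*The tails.* The energy $V=\frac12\omega_h\cdot J\omega_h+|M_h|^2/(2K_\beta)$ satisfies

$$\dot V=(J_2-J_1)\omega_1\omega_2\omega_3.$$

Following the damping method of Jurdjevic and Quinn [15], generate the nominal yaw rate by

$$\omega_3=-\delta_0(J_2-J_1)\,\omega_1\omega_2/|x|^2.$$

This expression is smooth and homogeneous of degree zero for $x\ne0$, so $\|\omega_3\|_{C^2}=O(\delta_0)$. Fix $\delta_0>0$ small.

The energy decreases strictly on every time interval. Otherwise $\omega_1\omega_2$ and $\omega_3$ would vanish there, and by analyticity $\omega_1$ or $\omega_2$ would vanish identically. If $\omega_1\equiv0$, then (14) and $k\ne0$ give in turn $M_1\equiv0$, $M_2\equiv0$ and $\omega_2\equiv0$. This contradicts $x\ne0$, and the other case is symmetric.

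Homogeneity and compactness of $\{V=1\}$ now give exponential decay, uniformly in the initial direction. Switching the law on with a smooth cutoff preserves this. The opposite sign gives decay in backward time.

Thus any finite segment whose yaw rate vanishes near its ends extends smoothly to a solution decaying in both directions. If $|x|\le2$ at the ends, the tails contribute at most a fixed constant to $|w_*|$.

*The middle segment.* Define the linear functions

$$p(x)=\frac{k\hat e_3J\omega_h-M_h}{K_\beta},\qquad\Upsilon(x)=\frac{kJ_3\omega_h+\hat e_3M_h}{K_\beta}.$$

Differentiating with (14) gives

$$Z(\psi)\omega_h=\tfrac d{dt}\big(Z(\psi)p(x)\big)+\omega_3Z(\psi)\Upsilon(x).\tag{17}$$

Since $\Upsilon\ne0$, there are a normal mode $x_0(t)$ of $F_0$ with $\sup|x_0|=1$ and a unit vector $e$ such that $f(t)=e\cdot\Upsilon(x_0(t))$ is a nonzero sinusoid. Its frequency is $\nu_1$ or $\nu_2$. For $\chi\in C_c^\infty(0,T_0)$, set

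$$\omega_3(t)=\rho\,\chi(\rho t)f(t),\qquad0\le t\le T_0/\rho,\qquad x(0)=x_0(0).$$

The frequencies of $e^{-F_0t}He^{F_0t}$ are among $0$, $2\nu_1$, $2\nu_2$ and $\nu_2\pm\nu_1$. By (15), none equals $\nu_1$ or $\nu_2$. Hence $f(t)e^{-F_0t}He^{F_0t}$ has a bounded primitive.

Integrate by parts in the equation for $e^{-F_0t}x$ and apply Gronwall's inequality. For fixed $\chi$, this gives $x=x_0+O(\rho)$ on the whole segment. Similarly $\psi=O(\rho)$. Therefore, as $\rho\to0$,

$$\int\omega_3\,e\cdot Z(\psi)\Upsilon(x)\,dt\longrightarrow\langle f^2\rangle\int\chi,$$

where $\langle f^2\rangle>0$ is the mean of $f^2$.

For small $\rho$ we have $|x|\le2$, so the boundary terms in (17) and the tails are bounded independently of $\chi$. Choose $\chi$ so that the limit exceeds this bound. Then choose $\rho$ small enough that $w_*\ne0$ and $\|\omega_3\|_{C^2}\le\delta$. ∎
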